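# Sharp Demodulation and Optimal Energy Decay in Scattering Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The modulus non-linearity in a scattering network moves the spectrum of a band-pass signal towards the origin. This paper determines how large the effect is in the worst case. If $h$ has its spectrum in an interval of length $B$, then the mean absolute frequency of $|h|$ is at most $2B/\pi^2$, and a triangular weight on $[-B,B]$ retains at least the fraction $8/\pi^2$ of the energy of $|h|$. Both constants are optimal. They belong to a family of sharp inequalities, which we prove by averaging over the complex zeros of trigonometric polynomials. As a first consequence, we obtain a rigorous form of the bandwidth doubling heuristic of Wiatowski, Grohs, and Bölcskei (2017). We then consider their decay factor $a=(r^2+1)/(r^2-1)$ for wavelet networks with dilation factor $r$. In the regime $r\to1$ used to design shallow networks, we show that for inputs in $H^{1/2}(\mathbb R)$ the factor $a$ can be improved to $\kappa a$ for every $\kappa<\pi^2/2$, and that no fixed wavelet profile allows $\kappa>\pi^2/2$. The corresponding constant is found for all Sobolev indices $s\in[1/2,1]$. The lower bound comes from nested chirps that produce the extremal signal in all layers simultaneously.

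## 1. INTRODUCTION

The cost of a convolutional feature extractor is set by how many layers it needs and by how many nodes in each layer carry energy. For the scattering networks of Mallat [3], both numbers depend on the spectrum of $|h|$, where $h$ is the output of a band-pass filter. The low-frequency part of $|h|$ goes into the feature vector, and the remainder has to be processed by further nodes. In communication theory $|h|$ is called the envelope, and it has long been known that its square is band-limited [8]. The envelope itself generally is not.

Wiatowski, Grohs, and Bölcskei [1], building on [2], showed that feature map energy decays by a factor $a$ per layer, where $a$ can be made large by narrowing the filters. They used this to design networks of prescribed depth. Their analysis of network width assumes that the modulus of a signal occupying a band of length $2R$ is effectively band-limited to $[-2R,2R]$. They point out that this assumption is supported only numerically [1, Section 5].

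Exponential energy decay was also proved by Waldspurger [4] for wavelets and by Czaja and Li [5] for uniform covering frames. Führ and Getter [6] unified and extended these upper bounds, and showed that wavelet networks can have arbitrarily slow decay on $L^2$. Getter [7] proved energy conservation for general Parseval filter banks and constructed one with subexponential decay on a band-limited input.

The exponential upper bounds treat the modulus by comparing $|h|$ with a frequency-shifted copy of $h$. For two equal tones at distance $B$, no shift brings the mean absolute frequency below $B/2$, whereas the modulus brings it down to $2B/\pi^2\approx0.203B$. Optimal constants therefore require a different argument. To our knowledge, they have not been determined before.

*Contributions.* We prove that two equal tones at the band edges are the worst case for demodulation, for a whole class of spectral weights (Theorem 1). This determines the worst-case out-of-band energy of a feature map as the cutoff approaches $2R$ from below (Corollary 1). We then derive improved energy decay for wavelet networks and construct inputs that give matching lower bounds (Theorem 2). On $H^{1/2}(\mathbb R)$, the decay factor and the design rule of [1] turn out to be improvable by exactly the factor $\pi^2/2$ (Corollary 2).

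## 2. SCATTERING NETWORKS AND THEIR FILTERS

We write $\widehat f(\omega)=\int f(x)e^{-2\pi i\omega x}\,dx$, $\|f\|_{H^s}^2=\int(1+\omega^2)^s|\widehat f(\omega)|^2d\omega$, and $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. The spectrum of $f$ is the support of $\widehat f$.

Let $\Lambda=\mathbb Z\setminus\{0\}$, and let $\chi,g_j\in L^1(\mathbb R)\cap L^2(\mathbb R)$ satisfy $|\widehat\chi|^2+\sum_{j\in\Lambda}|\widehat{g_j}|^2=1$. Set $U[j]f=|f*g_j|$. The feature map of a path $q=(j_1,\dots,j_n)\in\Lambda^n$ is $U[q]f=U[j_n]\cdots U[j_1]f$, and the energy in layer $n$ is
$$W_n(f)=\sum_{q\in\Lambda^n}\|U[q]f\|_2^2 .$$
Applying the Parseval condition at each node shows that a network of depth $N$ extracts the energy
$$\sum_{n=0}^N\sum_{q\in\Lambda^n}\|(U[q]f)*\chi\|_2^2=\|f\|_2^2-W_{N+1}(f).\tag{1}$$
We consider the two filter classes of [1, Section 3].

i) *Weyl-Heisenberg (WH) filters.* The prototype $\widehat g$ is real and even, with support $[-R,R]$. For $j\ge1$, we have $\widehat{g_j}(\omega)=\widehat g(\omega-Rj-\delta)$ and $g_{-j}=\overline{g_j}$, where $\delta\ge R/2$.

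ii) *Wavelets.* To vary the dilation factor $r>1$, we fix the shape of the mother wavelet on the logarithmic frequency axis. A *profile* is a real Lipschitz function $\eta$ that vanishes outside $(-1,1)$ and satisfies $\sum_{j\in\mathbb Z}\eta(t-j)^2=1$. For $j\geq 1$, we set
$$\widehat{g_j}(\omega)=\eta(\log_r\omega-j)\ \text{ for }\omega>0,\qquad \widehat{g_j}(\omega)=0\ \text{ for }\omega\le0,\qquad g_{-j}=\overline{g_j}.$$
The output filter is given by $\widehat\chi(\omega)=1$ for $|\omega|\le1$, and $\widehat\chi(\omega)=|\eta(\log_r|\omega|)|$ otherwise.

The mother wavelet thus has its spectrum in $[r^{-1},r]$. This is the support condition of [1], read as an inclusion. The *width* $\ell$ of a profile is the length of the shortest interval containing its support. Every $\ell\in(1,2]$ occurs, for instance for
$$\eta(t)=\cos\Big(\frac\pi2\min\Big\{1,\frac{(|t|-1+\ell/2)_+}{\ell-1}\Big\}\Big).$$

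We shall use three elementary properties of $W_n$, $n\ge1$.

- (P1) $W_{n+1}(f)=\sum_jW_n(U[j]f)$.
- (P2) $W_n^{1/2}$ is $1$-Lipschitz on $L^2(\mathbb R)$. Moreover, $W_n(cf)=|c|^2W_n(f)$ and $W_n(\overline f)=W_n(f)$.
- (P3) If no filter $g_j$ has a spectrum meeting those of two of the functions $f_1,\dots,f_k$, then $W_n(f_1+\dots+f_k)=W_n(f_1)+\dots+W_n(f_k)$.

The Lipschitz bound holds because each layer is non-expansive. The other statements follow directly from the definitions.

## 3. DEMODULATION BY THE MODULUS NON-LINEARITY

The envelope of two equal tones at distance $1$, normalized to unit power, is $\sqrt2\,|\cos\pi x|$. Its $m$-th Fourier coefficient has squared modulus
$$\beta_m=\frac{8}{\pi^2(4m^2-1)^2},\qquad m\in\mathbb Z,$$
and $\sum_m\beta_m=1$. We set
$$\mu_s=\sum_{m\in\mathbb Z}|m|^{2s}\beta_m,\qquad\text{so that}\qquad\mu_{1/2}=\frac2{\pi^2},\qquad\mu_1=\frac14 .$$
The first value comes from a telescoping sum, and the second from Parseval's identity for the derivative of the envelope.

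**Theorem 1.** *Let $h\in L^2(\mathbb R)$ be complex-valued, with spectrum in an interval of length $B$. Let $\Gamma:\mathbb R\to\mathbb R$ be the piecewise linear interpolant of a real positive definite sequence $(\Gamma(m))_{m\in\mathbb Z}$. Then*
$$\int\Gamma(\omega/B)\,\big|\widehat{|h|}(\omega)\big|^2d\omega\ \ge\ \Big(\sum_m\beta_m\Gamma(m)\Big)\|h\|_2^2.\tag{2}$$
*In particular,*
$$\int\Big(1-\frac{|\omega|}B\Big)_+\big|\widehat{|h|}(\omega)\big|^2d\omega\ \ge\ \frac8{\pi^2}\|h\|_2^2,\tag{3}$$
*and, for $1/2\le s\le1$,*
$$\int|\omega|^{2s}\,\big|\widehat{|h|}(\omega)\big|^2d\omega\ \le\ \mu_sB^{2s}\|h\|_2^2.\tag{4}$$
*The constants in (2)–(4) are optimal.*

The case $s=1$ of (4) also follows from the classical inequality $\big||h|'\big|\le|h'|$, see [9], after centering the spectrum. Combined with Hölder's inequality, that argument gives the constant $4^{-s}$, which is strictly larger than $\mu_s$ for $s<1$.

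We first prove (2) for a real trigonometric polynomial $p$. The idea is to intersect $p$ with all sinusoids of a fixed higher frequency. Each side of (2) can be written as an integral over the real and complex intersection points (Lemmas 1 and 3), and the two integrands can be compared point by point (Lemma 2).

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\mathbb E$ denote the average over $\mathbb T$. We extend $\varphi\in C(\mathbb T)$ continuously to non-real points $z=\tau+iy$ by the Poisson integral
$$\widetilde\varphi(z)=\mathbb E[P_z\varphi],\qquad P_z(x)=\frac{\sinh|y|}{\cosh y-\cos(x-\tau)},$$
and set $\widetilde\varphi=\varphi$ on the real axis. A real trigonometric polynomial $F$ of exact degree $d\geq 1$ has $2d$ zeros in $\mathbb C/2\pi\mathbb Z$, counted with multiplicity. They define a positive linear functional
$$\nu_F(\varphi)=\sum_{F(z)=0}\widetilde\varphi(z),$$
which depends continuously on $F$ as long as the degree is unchanged.

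Let $\mathcal D$ be the multiplier $\mathcal De^{inx}=|n|e^{inx}$. For every trigonometric polynomial $\varphi$, we have the Jensen-type formula
$$\nu_F(\varphi)=2d\,\mathbb E[\varphi]-2\,\mathbb E\big[(\mathcal D\varphi)\log|F|\big].\tag{5}$$
Indeed, $|F(x)|$ is a constant multiple of the product of $|1-e^{-|y|}e^{i(\tau-x)}|$ over the zeros $\tau+iy$. For $n\ne0$, the series for the logarithm gives
$$-2|n|\,\mathbb E_x\big[e^{inx}\log|1-e^{-|y|}e^{i(\tau-x)}|\big]=e^{in\tau-|n||y|},$$
and the right-hand side is the extension of $e^{inx}$ at $\tau+iy$. For constant $\varphi$, (5) counts the zeros.

In the following three lemmas, $p$ is a real trigonometric polynomial of degree less than $d$, and $V\ge0$ is continuous, even, and $\pi$-periodic. For $\alpha\in\mathbb T$ and real $t\ne0$, we put
$$S_\alpha(x)=\sin(dx-\alpha),\qquad V_\alpha(x)=V(dx-\alpha),\qquad\nu_{t,\alpha}=\nu_{p-tS_\alpha}.$$
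We also need the Fejér kernel
$$\mathcal K(y)=\frac{\sin^2(dy)}{2d\sin^2(y/2)}=\sum_n\Big(1-\frac{|n|}{2d}\Big)_+e^{iny}.$$

The first lemma is in the spirit of Boole's identity for the level sets of a rational function [10], with the non-real solutions included.

**Lemma 1.** *Let $x_1,\dots,x_{2d}$ be the zeros of $S_\alpha$. For every $u\in C(\mathbb T)$,*
$$\int_{\mathbb R}\nu_{t,\alpha}(S_\alpha^2u)\,dt=\pi\sum_{j=1}^{2d}|p(x_j)|\;\mathbb E_y\big[\mathcal K(y)u(x_j+y)\big].$$

*Proof.* First let $u$ be a non-negative trigonometric polynomial, and put $\varphi=S_\alpha^2u$. All zeros of $S_\alpha$ are real and $\varphi$ vanishes there, so $\nu_{tS_\alpha}(\varphi)=0$. Subtracting two instances of (5) yields
$$\nu_{t,\alpha}(\varphi)=-2\,\mathbb E\Big[(\mathcal D\varphi)\log\Big|1-\frac p{tS_\alpha}\Big|\Big].$$
For real $v$ and $X>0$, we have $\int_{-X}^X\log|1-v/t|\,dt=X\Theta(v/X)$, where
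$$\Theta(v)=(1+v)\log|1+v|+(1-v)\log|1-v|.$$
For fixed $X$, the integral of the absolute value is $O(1+\log(1+|v|))$. Fubini's theorem therefore applies and gives
$$\int_{-X}^X\nu_{t,\alpha}(\varphi)\,dt=-\frac1\pi\int_{\mathbb T}(\mathcal D\varphi)(x)\,X\,\Theta\Big(\frac{p(x)}{XS_\alpha(x)}\Big)\,\mathrm dx.\tag{6}$$
The function $\Theta$ is even and continuous, and $|\Theta(v)|\le C\log(1+v^2)$. Integration by parts shows that
$$\int_{\mathbb R}\Theta(1/y)\,\mathrm dy=\int_{\mathbb R}\frac{\Theta(v)}{v^2}\,\mathrm dv=\int_{\mathbb R}\frac1v\log\Big|\frac{1+v}{1-v}\Big|\,\mathrm dv=\pi^2.$$

Split $\mathbb T$ into the intervals $|x-x_j|\le\pi/(2d)$, and substitute $x=x_j+y/X$ in each. The argument of $\Theta$ in (6) is bounded in modulus by $C'/|y|$, and it tends to $\pm p(x_j)/(d\cdot y)$ as $X\to\infty$. By monotone convergence on the left and dominated convergence on the right,
$$\int_{\mathbb R}\nu_{t,\alpha}(\varphi)\,dt=-\frac\pi d\sum_j|p(x_j)|\,(\mathcal D\varphi)(x_j).$$
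Testing on exponentials shows that
$$(\mathcal D\varphi)(x)=\mathbb E_y\Big[\frac{2\varphi(x)-\varphi(x+y)-\varphi(x-y)}{4\sin^2(y/2)}\Big].$$
Hence $-(\mathcal D\varphi)(x_j)=d\,\mathbb E_y[\mathcal K(y)u(x_j+y)]$, which proves the claim for this $u$.

In particular, $\int\nu_{t,\alpha}(S_\alpha^2)\,dt<\infty$. Since $|\nu_{t,\alpha}(S_\alpha^2u)|\le\|u\|_\infty\nu_{t,\alpha}(S_\alpha^2)$, the general case follows by linearity and uniform approximation. ∎

The next lemma uses the orthogonality of a square wave to polynomials of lower degree. This is a standard device in $L^1$ approximation, going back to Korkine and Zolotareff [11].

**Lemma 2.** *For all $\alpha$ and $t\neq0$, we have $\nu_{t,\alpha}(S_\alpha^2V_\alpha|p|)\ge|t|\,\nu_{t,\alpha}(|S_\alpha|^3V_\alpha)$.*

*Proof.* We compare the contributions of each zero $z$ of $F=p-tS_\alpha$. If $z$ is real, they are equal.

Otherwise, $\overline z$ is a second zero of $F$. The function $1/P_z$ is a trigonometric polynomial of degree one with zeros $z$ and $\overline z$, so $P_zF$ is a trigonometric polynomial of degree $d-1$. The function $G=S_\alpha|S_\alpha|V_\alpha$ satisfies $G(x+\pi/d)=-G(x)$, so all its frequencies are odd multiples of $d$. It follows that $\mathbb E[P_zFG]=0$, and therefore
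$$\mathbb E\big[P_zS_\alpha^2V_\alpha|p|\big]\ge\big|\mathbb E[P_zpG]\big|=|t|\,\mathbb E[P_zS_\alpha G]=|t|\,\mathbb E\big[P_z|S_\alpha|^3V_\alpha\big].\qquad∎$$

Let $\rho(\theta)=2\,\mathbb E_x|\cos x\cos(x+\theta)|=\sum_m\beta_me^{2im\theta}$ be the autocorrelation of the rectified cosine. It is even and $\pi$-periodic. Since $\rho(\theta)=\mathbb E_x|\cos\theta+\cos x|$, we have
$$\rho(\theta)=\cos\theta+\frac2\pi(\sin\theta-\theta\cos\theta),\qquad0\le\theta\le\pi/2.\tag{7}$$

**Lemma 3.** *We have*
$$\mathbb E_\alpha\int_{\mathbb R}|t|\,\nu_{t,\alpha}(|S_\alpha|^3V_\alpha)\,dt=2\pi d\;\mathbb E[V\rho]\;\mathbb E[p^2].$$

*Proof.* We first show that averaging over $\alpha$ reduces the problem to constant $p$. For $A\in C(\mathbb T)$, write $A_\alpha(x)=A(dx-\alpha)$. We claim that
$$\mathbb E_\alpha\,\nu_{t,\alpha}(A_\alpha)=d\;\mathbb E_x\,\nu_{p(x)-t\sin}(A),\tag{8}$$
where $p(x)-t\sin$ stands for the degree-one polynomial $\theta\mapsto p(x)-t\sin\theta$. If $A$ is a trigonometric polynomial, then (5) and the substitution $\theta=dx-\alpha$ show that both sides equal
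$$2d\,\mathbb E[A]-2d\,\mathbb E_x\mathbb E_\theta\big[(\mathcal DA)(\theta)\log|p(x)-t\sin\theta|\big].$$
The logarithm is integrable on $\mathbb T^2$, since it is bounded above and its average in $\theta$ is at least $\log|t/2|$. Uniform approximation gives (8) in general.

Now take $A=|\sin|^3V$, which is even, $\pi$-periodic, and zero at $0$ and $\pi$. By scaling and symmetry, for every real $c$,
$$\int_{\mathbb R}|t|\,\nu_{c-t\sin}(A)\,dt=2c^2I,\qquad I=\int_0^\infty t\,\nu_{1-t\sin}(A)\,dt.\tag{9}$$
For $t>1$, write $t=1/\sin\theta$ with $0<\theta<\pi/2$. The zeros are $\theta$ and $\pi-\theta$, so this range contributes $2\int_0^{\pi/2}V(\theta)\cos\theta\,\mathrm d\theta$ to $I$.

For $0<t<1$, the zeros are $\pi/2\pm iy$ with $\cosh y=1/t$. The symmetries of $A$ give
$$\widetilde A(\pi/2\pm iy)=\frac2\pi\int_0^{\pi/2}\frac{\sqrt{1-t^2}}{1-t^2\sin^2\theta}\,A(\theta)\,\mathrm d\theta .$$
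Substituting $v=\sqrt{1-t^2}$, we find
$$\int_0^1\frac{t\sqrt{1-t^2}}{1-t^2\sin^2\theta}\,dt=\int_0^1\frac{v^2\,\mathrm dv}{\cos^2\theta+v^2\sin^2\theta}=\frac{\sin\theta-\theta\cos\theta}{\sin^3\theta}.$$
This range therefore contributes $\frac4\pi\int_0^{\pi/2}V(\theta)(\sin\theta-\theta\cos\theta)\,\mathrm d\theta$. By (7), $I=2\int_0^{\pi/2}V\rho=\pi\,\mathbb E[V\rho]$. Together with (8), (9), and Tonelli's theorem, this proves the lemma. ∎

*Proof of Theorem 1.* By modulation and dilation, we may assume that $B=1$ and that the spectrum of $h$ lies in $[-1/2,1/2]$. We may also assume that $\Gamma$ has compact support. Indeed, multiplying $\Gamma(m)$ by $(1-|m|/M)_+$ preserves positive definiteness, and we can let $M\to\infty$ by dominated convergence. The function
$$V(\theta)=\sum_m\Gamma(m)e^{2im\theta}$$
is then non-negative, even, and $\pi$-periodic, and $c_\Gamma:=\mathbb E[V\rho]=\sum_m\beta_m\Gamma(m)$.

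*Polynomials.* Apply Lemma 1 with $u=V_\alpha|p|$. Since $dx_j-\alpha\in\pi\mathbb Z$, we have $V_\alpha(x_j+y)=V(dy)$. Averaging over $\alpha$ turns the sum over the $x_j$ into $2d$ times an average over $\mathbb T$. Lemmas 2 and 3, after division by $2\pi d$, now give
$$\mathbb E_x\mathbb E_y\big[\mathcal K(y)V(dy)\,|p(x)|\,|p(x+y)|\big]\ \ge\ c_\Gamma\,\mathbb E[p^2].\tag{10}$$
The $n$-th Fourier coefficient of $\mathcal K(y)V(dy)$ is $\sum_m\Gamma(m)(1-|n/(2d)-m|)_+=\Gamma(n/(2d))$.

*Real $h$.* The kernel $H(x)=\operatorname{sinc}^2(x)V(\pi x)$ is non-negative and integrable, and $\widehat H=\Gamma$. Thus (2) reads
$$\iint H(x-y)|h(x)||h(y)|\,\mathrm dx\,\mathrm dy\ge c_\Gamma\|h\|_2^2.\tag{11}$$
Both sides are continuous on $L^2(\mathbb R)$, so we may assume that $\widehat h$ is smooth with compact support in $(-1/2,1/2)$. Let $h_d(x)=\sum_{k}h(x+2kd)$. By Poisson summation, $p(x)=h_d(xd/\pi)$ is a real trigonometric polynomial of degree less than $d$. Convolution with $H$ multiplies the $n$-th harmonic of a $2d$-periodic function by $\Gamma(n/(2d))$. Hence (10) says that
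$$\int_{-d}^d|h_d|\,(H*|h_d|)\ge c_\Gamma\int_{-d}^dh_d^2 .$$
As $d\to\infty$, the functions $h_d$ are uniformly bounded and converge pointwise to $h$. They also satisfy $|h_d(x)|\le C/(1+x^2)$ on $[-d,d]$. Dominated convergence gives (11).

*Complex $h$.* The real and imaginary parts of $h$ have their spectra in $[-1/2,1/2]$. By the Cauchy–Schwarz inequality,
$$|h(x)||h(y)|\ge|\operatorname{Re}h(x)||\operatorname{Re}h(y)|+|\operatorname{Im}h(x)||\operatorname{Im}h(y)|.$$
Since $H\ge0$, adding (11) for the two parts proves (2).

*The special cases.* Inequality (3) corresponds to the sequence with $\Gamma(0)=1$ and all other terms zero. For (4), let $\Gamma_u$ interpolate $e^{-u|m|^{2s}}$, where $u>0$. This sequence is positive definite, as it samples the characteristic function of a symmetric stable law. By (2),
$$\int\frac{1-\Gamma_u(\omega)}u\,\big|\widehat{|h|}(\omega)\big|^2d\omega\le\sum_m\beta_m\frac{1-e^{-u|m|^{2s}}}u\,\|h\|_2^2\le\mu_s\|h\|_2^2 .$$
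As $u\to0$, the non-negative weight on the left converges to the piecewise linear interpolant of $|m|^{2s}$. For $s\ge1/2$, this interpolant is at least $|\omega|^{2s}$ by convexity. Fatou's lemma gives (4).

*Optimality.* Let $w\ge0$ be a dilate of $\operatorname{sinc}^2$ with spectrum in $[-\epsilon,\epsilon]$, normalized so that $\|w\|_2=1$. For $2\epsilon<b\le B-2\epsilon$, the signal
$$h(x)=\sqrt2\,w(x)\cos(\pi bx)\tag{12}$$
has norm one and spectrum in $[-B/2,B/2]$. Its modulus has energy exactly $\beta_m$ in $[mb-\epsilon,mb+\epsilon]$. Letting $\epsilon\to0$ and $b\to B$ gives equality in the limit in (2)–(4). ∎

The restriction $s\ge1/2$ in (4) is necessary. Take $b=B-2\epsilon$ in (12). The term $m=0$ contributes a positive multiple of $\epsilon^{2s}$ to the left-hand side, while the other terms contribute $\mu_sB^{2s}-O(\epsilon)$.

## 4. EFFECTIVE BANDWIDTH OF THE FEATURE MAPS

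We can now give a quantitative form of the bandwidth doubling assumption in [1, Section 5]. For a WH network and $L>0$, define
$$\lambda(L)=\sup\ \frac1{\|U[q]f\|_2^2}\int_{|\omega|>L}\big|\widehat{U[q]f}(\omega)\big|^2d\omega,$$
where the supremum is over all $f\in L^2(\mathbb R)$ and all non-empty paths $q$ with $U[q]f\ne0$.

**Corollary 1.** *For every WH prototype, every $\delta$, and $0<L<2R$,*
$$1-\frac8{\pi^2}\ \le\ \lambda(L)\ \le\ \Big(1-\frac8{\pi^2}\Big)\frac{2R}L .$$
*In particular, $\lambda(2R)\le\lim_{L\uparrow2R}\lambda(L)=1-8/\pi^2\approx0.189$.*

*Proof.* Each feature map is the modulus of a signal with spectrum in an interval of length $2R$. The indicator of $\{|\omega|>L\}$ is at most $\frac{2R}L\min\{1,|\omega|/(2R)\}$, so the upper bound follows from (3).

For the lower bound, choose $b\in(L,2R)$ with $\widehat g(\pm b/2)\ne0$. Choose $\epsilon<b/2$ so small that $b-\epsilon>L$ and that $\widehat g$ is bounded away from zero within distance $\epsilon$ of $\pm b/2$. Then there is $f\in L^2(\mathbb R)$ for which $f*g_1$ is a modulation of (12). The feature map $U[1]f$ has energy at least $1-\beta_0$ outside $[-L,L]$. ∎

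Every feature map thus has more than $81\%$ of its energy in $[-2R,2R]$. No smaller symmetric interval guarantees a fraction above $8/\pi^2$, whatever the prototype. The corollary determines the left limit of $\lambda$ at $2R$. For the value $\lambda(2R)$ itself it gives only an upper bound.

## 5. OPTIMAL FEATURE MAP ENERGY DECAY

We turn to wavelets. Let
$$a=\frac{r^2+1}{r^2-1}$$
be the decay factor of [1, Section 3], where $W_n(f)=\mathcal O(a^{-n})$ is obtained for $f\in H^s(\mathbb R)$, $s\ge1/2$. Note that $a(r-1)\to1$ as $r\to1$. For a fixed profile and a fixed $s$, the worst-case energy missed by a network of depth $n$ is, by (1),
$$D_n(r)=\sup_{f\in H^s(\mathbb R)\setminus\{0\}}\frac{W_{n+1}(f)}{\|f\|_{H^s}^2}.$$

**Theorem 2.** *Let $1/2\le s\le1$ and $n\ge1$, and let $\eta$ be a profile of width $\ell$.*

i) *For every $r>1$,*
$$D_n(r)\le\big(\mu_s(r^\ell-1)^{2s}\big)^n.\tag{13}$$

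ii) *With an absolute constant $c>0$,*
$$\limsup_{r\to1}\,a^{2sn}D_n(r)\ge\frac c{\sqrt n}\,\mu_s^n,\qquad\liminf_{r\to1}\,a^{2sn}D_n(r)\ge\Big(\frac{16}{9\pi^2}\Big)^n.\tag{14}$$

*Proof of* i). Put $E(f)=\int|\omega|^{2s}|\widehat f(\omega)|^2d\omega$. The spectrum of $f*g_j$ lies in $[b,r^\ell b]$ or in its reflection, for some $b>0$. By (4),
$$E(U[j]f)\le\mu_s(r^\ell-1)^{2s}b^{2s}\|f*g_j\|_2^2\le\mu_s(r^\ell-1)^{2s}E(f*g_j).$$
We have $\sum_jE(f*g_j)\le E(f)$. We also have $W_1(f)\le E(f)$, because all $\widehat{g_j}$ vanish on $[-1,1]$. Hence
$$W_{n+1}(f)\le\sum_{q\in\Lambda^n}E(U[q]f)\le\big(\mu_s(r^\ell-1)^{2s}\big)^n\|f\|_{H^s}^2.\qquad∎$$

For part ii), we need an input for which every relevant node sees two equal tones. In a single layer this is achieved by a comb whose teeth sit where neighboring filters cross. The modulus then creates harmonics, and each harmonic must itself be a comb. Since the spacing of the filters is proportional to frequency, the comb at the $m$-th harmonic must have $m$ times the spacing of the comb at the first. Powers of the chirp sequences of Chu [12] have this property.

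Beats between two tones in one wavelet channel were studied by Andén and Mallat [13]. Getter [7] also starts from the harmonics of (12), and builds a filter bank adapted to them. In our construction the filters are given and the input is adapted.

For even $K$, define a function on the unit circle by
$$\sigma_K(e^{2\pi it})=\exp\big(i\pi\lfloor Kt\rfloor^2/K\big).$$
This is well defined because $e^{i\pi j^2/K}$ is $K$-periodic in $j$.

**Lemma 4.** *If $m$ is a positive integer and $K/m$ is an even integer, then $\sigma_K(z)^m=\sigma_{K/m}(z^m)$. The Fourier coefficients $c_l$ of $\sigma_K$ satisfy*
$$\sum_l|c_l|^2=1,\qquad\sum_l\big(|c_l|-|c_{l-1}|\big)^2\le4/K^2 .$$

*Proof.* The first identity follows from $\lfloor Kt\rfloor=\lfloor(K/m)mt\rfloor$, and the second from $|\sigma_K|=1$. Integrating over the $K$ arcs on which $\sigma_K$ is constant gives
$$|c_l|=K^{-1}|\operatorname{sinc}(l/K)|\,\Big|\sum_{j=0}^{K-1}e^{i\pi(j^2-2jl)/K}\Big|.$$
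Completing the square shows that the last modulus does not depend on $l$. By the discrete Parseval identity, it equals $\sqrt K$. The Cauchy–Schwarz inequality now gives
$$(|c_l|-|c_{l-1}|)^2\le K^{-2}\int_{(l-1)/K}^{l/K}|\operatorname{sinc}'|^2 .$$
Sum over $l$ and use $\|\operatorname{sinc}'\|_2^2=\pi^2/3<4$. ∎

Call a sequence $r\to1$ *$M$-tuned* if $\operatorname{dist}(\log_rm,\mathbb Z)\to0$ for $m=1,\dots,M$. Every sequence is $1$-tuned. By Dirichlet's theorem on simultaneous approximation, for each $M$ there are arbitrarily large $Q$ with $\operatorname{dist}(Q\log m,\mathbb Z)\le1/M$ for all $m\le M$. Taking $r=e^{1/Q}$ and letting $M$ grow produces one sequence that is $M$-tuned for all $M$.

Fix integers $n,M\geq1$, a number $T>0$, and a positive multiple $K$ of $2\,(M^n)!$. In what follows, limits and $o(1)$ terms refer to an $M$-tuned sequence, and errors between functions are measured in $L^2(\mathbb R)$.

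Since $\eta(0)^2=1$ and $\eta(1)=0$, there is $\xi\in(0,1)$ with
$$\eta(\xi)^2=\eta(\xi-1)^2=1/2 .$$
Choose $P\in r^{\mathbb Z}$ and $\omega_0\in r^{\xi+\mathbb Z}$ such that $P\log r\to1$ and $\omega_0\to1/T$, and put $\omega_k=P^k\omega_0$. Let $w\ge0$ have norm one and spectrum in $[-\omega_0/P,\omega_0/P]$. Define
$$z_0(x)=e^{2\pi i\omega_0x},\qquad z_k(x)=e^{2\pi i\omega_kx}\,\sigma_K(z_{k-1}(x)),\qquad f_{k,m}=w\,z_k^m\quad(m\in\mathbb Z).\tag{15}$$
Each $f_{k,m}$ has norm one. Let $f^\circ_{k,m}$ be its orthogonal projection onto the band $|\omega-m\omega_k|\le\omega_k/\sqrt P$.

**Lemma 5.** *For every fixed $k\ge0$, the following hold.*

a) *$\|f_{k,m}-f^\circ_{k,m}\|_2\to0$ for every $m\in\mathbb Z$.*

b) *$\|wF(z_k)\|_2^2\to\int_0^1|F(e^{2\pi it})|^2dt$ for every bounded, piecewise continuous function $F$ on the unit circle.*

*Proof.* For $k=0$, a) holds by the choice of $w$.

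Suppose that a) holds for some $k$. The bands for distinct $m$ are disjoint once $P>4$, so $\int w^2z_k^m=\langle f_{k,m},f_{k,0}\rangle\to0$ for $m\ne0$. By Weyl's criterion, the image of the probability measure $w^2dx$ under $z_k$ converges weakly to the uniform measure. This gives b) for the same $k$.

To obtain a) for $k+1$, choose a trigonometric polynomial $F(z)=\sum_{|l|\le l_0}F_lz^l$ within distance $\epsilon$ of $\sigma_K^m$ in the normalized $L^2$ norm of the circle. By a) and b) for $k$, the function $f_{k+1,m}$ is within $\epsilon+o(1)$ of
$$e^{2\pi im\omega_{k+1}x}\sum_{|l|\le l_0}F_lf^\circ_{k,l}.$$
The spectrum of this function lies within $(l_0+1)\omega_{k+1}/P$ of $m\omega_{k+1}$, and so eventually inside the required band. Since $\epsilon$ is arbitrary, a) follows. ∎

Set $v_k(m)=\liminf W_{k+1}(f_{k,m})\in[0,1]$. The next lemma says that, in the limit, one layer sends the fraction $\beta_{m'}$ of the energy of $f_{k,m}$ to copies of $f_{k-1,mm'}$.

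**Lemma 6.** *Let $1\le k\le n$, and let $m$ be a product of $n-k$ integers from $\{1,\dots,M\}$. Then*
$$v_k(m)\ge A-\frac{4M^n}K,\qquad\text{where}\quad A=\sum_{0<|m'|\le M}\beta_{m'}\,v_{k-1}(m|m'|).$$

*Proof.* Let $c_l$ be the Fourier coefficients of $\sigma_{K/m}$, and put $u_l=e^{2\pi im\omega_kx}f_{k-1,ml}$. By Lemma 4,
$$f_{k,m}=e^{2\pi im\omega_kx}\,w\,\sigma_{K/m}(z_{k-1}^m).$$
Lemma 5 b) therefore gives, for every $l_0$,
$$\Big\|f_{k,m}-\sum_{|l|\le l_0}c_lu_l\Big\|_2^2\to\sum_{|l|>l_0}|c_l|^2.\tag{16}$$

By Lemma 5 a), up to an error $o(1)$, the function $u_l$ has its spectrum at frequencies
$$\omega=m\omega_k\Big(1+\frac{l+O(P^{-1/2})}{P}\Big).$$
Since the sequence is $M$-tuned, $\log_r(m\omega_k)=J+\xi+o(1)$ for an integer $J=J(r)$. Moreover, $J\to\infty$ because $k\ge1$. At the frequencies above we thus have $\log_r\omega=J+\xi+l+o(1)$. By continuity of $\eta$, for fixed $l$ and $l'$,
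$$u_{l'}*g_{J+l}=\eta(\xi+l'-l)\,u_{l'}+o(1).$$
The coefficient vanishes unless $l'\in\{l-1,l\}$. Using (16) and letting $l_0\to\infty$, we obtain, for each fixed $l$,
$$f_{k,m}*g_{J+l}=\eta(\xi-1)c_{l-1}u_{l-1}+\eta(\xi)c_lu_l+o(1).$$
Now $|u_{l-1}|=w$ and $u_l=u_{l-1}z_{k-1}^m$. Hence there is a unimodular constant $\zeta_l$, independent of $r$, such that
$$\big\|U[J+l]f_{k,m}-|c_l|\,y_l\big\|_2\le\Delta_l+o(1),\tag{17}$$
where
$$y_l=\frac w{\sqrt2}\,|1+\zeta_lz_{k-1}^m|,\qquad\Delta_l=\big||c_l|-|c_{l-1}|\big|.$$

We next bound $W_k(y_l)$. The function $|1+e^{2\pi it}|/\sqrt2=\sqrt2|\cos\pi t|$ has Fourier coefficients $b_{m'}$ with $|b_{m'}|^2=\beta_{m'}$. For any $M'\ge M$, Lemma 5 shows that $y_l$ is within $\big(\sum_{|m'|>M'}\beta_{m'}\big)^{1/2}+o(1)$ of
$$\sum_{|m'|\le M'}b_{m'}\zeta_l^{m'}f^\circ_{k-1,mm'}.$$
Frequencies of equal sign taken from two different summands have a ratio bounded away from $1$. Within the spectrum of one filter, all frequencies have equal sign and ratios at most $r^2$. So (P3) applies when $r$ is close to $1$. Using (P2), Lemma 5 a), and $f_{k-1,-mm'}=\overline{f_{k-1,mm'}}$, and then letting $M'\to\infty$, we get
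$$\liminf W_k(y_l)\ge A .$$

Together with (17) and (P2), this gives
$$\liminf W_k(U[J+l]f_{k,m})^{1/2}\ge\big(|c_l|\sqrt A-\Delta_l\big)_+ .$$
We square and sum over $l$, using (P1) and Fatou's lemma. The triangle inequality in $\ell^2$ and Lemma 4 then yield
$$\sqrt{v_k(m)}\ge\sqrt A-\Big(\sum_l\Delta_l^2\Big)^{1/2}\ge\sqrt A-\frac{2m}K .$$
The claim follows because $A\le1$ and $m\le M^n$. ∎

*Proof of Theorem 2* ii). If $m>T$, the spectrum of $f_{0,m}$ eventually lies in $(r,\infty)$, where $\widehat\chi$ vanishes. Hence $v_0(m)=1$ for these $m$.

Let $X_1,\dots,X_n$ be independent with $\mathbb P(X_k=m)=\beta_m$, and put $Y=|X_1\cdots X_n|$. Iterating Lemma 6 gives
$$v_n(1)\ge\mathbb P\big(Y>T,\ \max_k|X_k|\le M\big)-\frac{4nM^n}K .$$
We take the band-limited function $f=f^\circ_{n,1}$ as input. By Lemma 5 a) and (P2), $\liminf W_{n+1}(f)=v_n(1)$. Since $P/a\to1$,
$$\|f\|_{H^s}^2=(1+o(1))\,\omega_n^{2s}=(1+o(1))\,T^{-2s}a^{2sn}.$$
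The quantity $D_n(r)$ does not depend on $K$, so we may let $K\to\infty$. Along every $M$-tuned sequence, and for every $T>0$, we obtain
$$\liminf a^{2sn}D_n(r)\ge T^{2s}\,\mathbb P\big(Y>T,\ \max_k|X_k|\le M\big).\tag{18}$$
For $M=1$ and $T\uparrow1$, the right-hand side tends to $(2\beta_1)^n=(16/(9\pi^2))^n$. This proves the second bound in (14).

For the first bound, use a sequence that is $M$-tuned for all $M$. Letting $M\to\infty$ in (18) gives
$$\limsup_{r\to1}a^{2sn}D_n(r)\ge\sup_{T>0}T^{2s}\,\mathbb P(Y>T)=\sup_{T>0}T^{2s}\,\mathbb P(Y\ge T).$$
Let $\mathbb P'$ be the law under which the $X_k$ are independent with distribution $|m|^{2s}\beta_m/\mu_s$. Under $\mathbb P'$, the variance of $\log Y$ is at most $C_0n$, where
$$C_0=\mu_{1/2}^{-1}\sum_{m\ne0}m^2\beta_m\log^2|m|<\infty .$$
By Chebyshev's inequality, $\log Y$ lies in an interval of length $4\sqrt{C_0n}$ with $\mathbb P'$-probability at least $3/4$. Covering this interval by unit intervals, we find $T$ with $\mathbb P'(T\le Y<eT)\ge c'/\sqrt n$, where $c'>0$ is absolute. Changing back to $\mathbb P$,
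$$\frac{c'}{\sqrt n}\,\mu_s^n\le\int_{\{T\le Y<eT\}}Y^{2s}\,d\mathbb P\le e^2\,T^{2s}\,\mathbb P(Y\ge T).$$
This proves the first bound with $c=c'/e^2$. ∎

## 6. LIMITS OF DEPTH-CONSTRAINED DESIGN

In [1, Section 4], the depth $N$ is prescribed, and $r$ is moved towards $1$ until the features contain the fraction $1-\varepsilon$ of the input energy. For $s=1/2$, the sufficient condition given there has the form
$$(\kappa a^{2s})^N\ \ge\ \frac{C\,\|f\|_{H^s}^2}{\varepsilon\,\|f\|_2^2},\tag{19}$$
with $\kappa=1$.

Call $\kappa>0$ *achievable* if there are a profile and constants $C>0$ and $r_0>1$ such that (19) guarantees this energy fraction for all $N\ge1$, $\varepsilon\in(0,1)$, $r\in(1,r_0)$, and $f\in H^s(\mathbb R)\setminus\{0\}$.

**Corollary 2.** *For $1/2\le s\le1$, the supremum of the achievable $\kappa$ is $1/\mu_s$. In particular, it is $\pi^2/2$ for $H^{1/2}(\mathbb R)$ and $4$ for $H^1(\mathbb R)$.*

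*Proof.* By (1) and the bound $W_{N+1}(f)\le\|f\|_2^2$, the guarantee is equivalent to
$$a^{2sN}D_N(r)\le C\kappa^{-N}\qquad\text{for all }N\geq1\text{ and }r\in(1,r_0).$$
Since $a(r^\ell-1)\to\ell$, (13) shows that every $\kappa<1/(\mu_s\ell^{2s})$ is achievable with $C=1$. Profiles exist with $\ell$ arbitrarily close to $1$.

Conversely, if $\kappa$ is achievable, then (14) gives $c\,\mu_s^N/\sqrt N\le C\kappa^{-N}$ for all $N$. This forces $\kappa\le1/\mu_s$. ∎

The number of filters per octave is asymptotic to $a\log2$. For $H^{1/2}$ inputs, the filter density prescribed by (19) with $\kappa=1$ can therefore be divided by any number below $\pi^2/2\approx4.93$, and by no number above it. Of this gain, the factor $\pi^2/4$ is available for every profile, and the remaining factor $2$ is obtained by reducing the overlap of neighboring filters. Restricting $r$ to a favorable sequence tending to $1$ would help little, since the second bound in (14) still forces $\kappa\le9\pi^2/16\approx5.55$.

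The optimality statement concerns bounds that hold uniformly as $r\to1$ with a fixed profile, as depth-constrained design requires. For a single fixed $r$, the upper bound (13) holds at all depths, but the exact decay rate as $n\to\infty$ is not determined here.
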